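\documentclass[11pt, leqno]{article}

\title{Scaling of H-matrices with few distinct factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{df}{Definition}
\newtheorem{theor}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\con}{\operatorname{con}}

\begin{document}
\maketitle

\begin{abstract}
Let $\sigma(A)$ be the least number of distinct factors in a positive
column scaling that makes an H-matrix $A$ strictly diagonally
dominant. We first determine $\sigma(A)$ for diagonally dominant
matrices, and test the condition $\sigma(A)\leq 2$ for an arbitrary
matrix of order $n$ in $O(n^2)$ arithmetic operations. Then we
consider a fixed $k\geq 3$ and rational matrices written in binary.
We prove that if $k$ factors suffice, then a scaling with at most
$k^2$ factors can be found in polynomial time, whereas it is NP-hard
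to distinguish $\sigma(A)\leq k$ from
$\sigma(A)>\lceil k^2/4\rceil$, even when all rows but one are
strictly diagonally dominant. Thus deciding whether
$\sigma(A)\leq k$ is NP-complete, and the bound $k^2$ is optimal up
to a factor of 4 unless P $=$ NP.
\end{abstract}

\section{Introduction and notation}

For a matrix $A=[a_{ij}]\in\mathbb{C}^{n\times n}$, $n\geq 2$, and a
set $S$ of indices, we write
$$N:=\{1,2,\ldots,n\},\qquad \overline{S}:=N\setminus S,$$
$$r_i^S(A):=\sum_{j\in S\setminus\{i\}}|a_{ij}|,\qquad
r_i(A):=r_i^N(A),$$
$$d_i(A):=|a_{ii}|-r_i(A),\qquad T(A):=\{i\in N\mid d_i(A)\leq 0\}.$$
Row $i$ is SDD (strictly diagonally dominant) if $d_i(A)>0$. The
matrix is SDD if all its rows are, and it is DD (diagonally dominant)
if $d_i(A)\geq 0$ for all $i$. A positive vector $x$ is a
{\em scaling vector} for $A$ if $A\,\mathrm{diag}(x)$ is SDD, that is,
$$|a_{ii}|x_i>\sum_{j\neq i}|a_{ij}|x_j\quad\mbox{for all }i\in N.$$
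The H-matrices are the matrices that have a scaling vector.

\begin{df}
The number $\sigma(A)$ is the least number of distinct components of
a scaling vector for $A$. If $A$ is not an H-matrix, then
$\sigma(A):=\infty$.
\end{df}

Thus $\sigma(A)=1$ means that $A$ is SDD. Two familiar families of
criteria for H-matrices are related to larger values of $\sigma(A)$.

The first concerns DD matrices. Let $l_i$ be the length of a shortest
path from $i$ to $\overline{T(A)}$ in the directed graph of $A$, with
$l_i=0$ for $i\in\overline{T(A)}$, and $l_i=\infty$ if there is no
path. Following Azimzadeh (\cite{azi}), put $\con(A):=\max_i l_i$.
The condition in the next theorem goes back to Shivakumar and Chew in
1974 (\cite{shiv}). The equivalence is proved by Mora\v{c}a
(\cite{mor}), and for M-matrices also in \cite{azi}.

\begin{theor} \label{chains}
A DD matrix $A$ is an H-matrix if and only if $\con(A)<\infty$.
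\end{theor}

The second depends on a partition of the indices. For a nonempty
proper subset $S$ of $N$, the matrix $A$ is $S$-SDD if, for all
$i\in S$ and $j\in\overline{S}$,
$$|a_{ii}|>r_i^S(A),\qquad
(|a_{ii}|-r_i^S(A))(|a_{jj}|-r_j^{\overline{S}}(A))
>r_i^{\overline{S}}(A)\,r_j^S(A).$$
It is $\cal S$-SDD if this holds for some $S$. These matrices come
from the work of Gao and Wang in 1992 (\cite{gao}), and of
Cvetkovi\'c, Kosti\'c and Varga in 2004 (\cite{cvet}). Their
well-known scaling characterization is as follows (see \cite{kol}).

\begin{theor} \label{ssdd}
A matrix is $S$-SDD if and only if it has a scaling vector which is
constant on $S$ and constant on $\overline{S}$.
\end{theor}

Hence $A$ is $\cal S$-SDD exactly when $\sigma(A)\leq 2$. Kolotilina
showed in 2009 (\cite{kol}) that the PH-matrices, which generalize
this class to partitions with more blocks, are likewise the matrices
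with a scaling vector constant on each block. So $\sigma(A)$ is the
least number of blocks with which the PH-criterion recognizes $A$.

These criteria are easy to check once the partition is given, but
there are exponentially many partitions. Mora\v{c}a (\cite{mor})
observed that for a DD matrix the set $T(A)$ settles membership in
the class $\cal S$-SDD. Gao and Li (\cite{gaoli}) gave direct
algorithms for choosing the subsets in a related class, that of
CKV-type matrices. We ask how many factors a given matrix needs, and
how close to that number one can come efficiently. We have not found
this question in the literature.

The answer is elementary for DD matrices (Theorem \ref{dd}) and for
two factors (Theorem \ref{two}). Our main results concern a fixed
$k\geq 3$ and rational matrices with $\sigma(A)\leq k$. A polynomial
algorithm can always achieve $k^2$ factors (Theorem \ref{upper}), but
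it cannot always achieve $\lceil k^2/4\rceil$ unless P $=$ NP
(Theorem \ref{lower}). In all statements about polynomial time, the
entries are rational numbers written in binary. We use the
NP-completeness of 3-SAT and the polynomial solvability of linear
programming (see \cite{schr}).

\section{Scaling of H-matrices with few distinct factors}

We begin with a quantitative form of Theorem \ref{chains}.

\begin{theor} \label{dd}
If $A$ is a DD matrix, then $\sigma(A)=\con(A)+1$.
\end{theor}
{\em Proof.} Let $x$ be a scaling vector with $\sigma(A)$ distinct
components. For each $i\in T(A)$ there is $j$ with $a_{ij}\neq 0$ and
$x_j<x_i$, since otherwise
$\sum_{j\neq i}|a_{ij}|x_j\geq r_i(A)x_i\geq|a_{ii}|x_i$. Repeating
this step, we leave $T(A)$ after at most $\sigma(A)-1$ steps. Hence
$\con(A)+1\leq\sigma(A)$.

Conversely, let $\con(A)<\infty$, and put
$x_i:=1-\varepsilon^{l_i+1}$ with $\varepsilon>0$ small. The SDD rows
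remain SDD. If $i\in T(A)$, then $d_i(A)=0$, and there is $j$ with
$a_{ij}\neq 0$ and $l_j=l_i-1$. Therefore
$$|a_{ii}|x_i-\sum_{p\neq i}|a_{ip}|x_p\geq
|a_{ij}|\varepsilon^{l_i}-|a_{ii}|\varepsilon^{l_i+1}>0.$$
So $x$ is a scaling vector with $\con(A)+1$ distinct components.
$\Box$

\vspace{0.3cm}

For two factors, diagonal dominance is not needed. If
$T(A)=\emptyset$, then $\sigma(A)=1$, and if $T(A)=N$, the first part
of the last proof shows that $\sigma(A)=\infty$. In the remaining
case it suffices to examine one increasing sequence of sets.

\begin{theor} \label{two}
Let $\emptyset\neq T(A)\neq N$. Put $S_0:=T(A)$, and as long as
$S_p\neq N$ put $S_{p+1}:=S_p\cup\{j_p\}$, where $j_p$ maximizes
$r_j^{S_p}(A)/d_j(A)$ over $j\notin S_p$. Then $\sigma(A)\leq 2$ if
and only if $A$ is $S_p$-SDD for some $S_p\neq N$. Given the moduli
of the entries, this can be decided in $O(n^2)$ arithmetic operations
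and comparisons.
\end{theor}
{\em Proof.} For $t>0$, the vector equal to $1+t$ on $S$ and to $1$
on $\overline{S}$ is a scaling vector if and only if
\begin{equation} \label{twolevel}
d_i(A)+t(|a_{ii}|-r_i^S(A))>0\quad(i\in S),\qquad
d_j(A)>t\,r_j^S(A)\quad(j\in\overline{S}).
\end{equation}
Suppose that $\sigma(A)\leq 2$. Then (\ref{twolevel}) holds for some
$t>0$ and some $S\neq N$, and necessarily $S\supseteq T(A)$. Let $p$
be the largest index with $S_p\subseteq S$. Then $j_p\notin S$, so
for every $j\notin S_p$,
$$t\,\frac{r_j^{S_p}(A)}{d_j(A)}\leq
t\,\frac{r_{j_p}^{S_p}(A)}{d_{j_p}(A)}\leq
t\,\frac{r_{j_p}^{S}(A)}{d_{j_p}(A)}<1.$$
For $i\in S_p$ we have $i\in S$ and $r_i^{S_p}(A)\leq r_i^S(A)$.
Thus (\ref{twolevel}) holds for $S_p$ with the same $t$. The
equivalence now follows from Theorem \ref{ssdd}. The initial sums
cost $O(n^2)$ operations. For each $p$, it costs $O(n)$ to update
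them, to find $j_p$, and to solve (\ref{twolevel}) for $t$. $\Box$

\vspace{0.3cm}

We now turn to $k$ factors. The idea is that two approximate scaling
vectors whose ratios are sufficiently different can be merged into an
exact one. If the ratios are not sufficiently different, we learn
something about the ratios of an optimal vector. For $t,t'>0$, put
$\dist(t,t'):=|\log(t/t')|$.

\begin{lm} \label{merge}
Let $x,x'\in\mathbb{R}^n$ be positive vectors, each with at most $k$
distinct components. There are numbers $\omega_i\in[0,1]$ and a
positive vector $y$, with $y_i$ depending only on the pair
$(x_i,x'_i)$, such that for all $i,j\in N$,
$$\frac{y_j}{y_i}\leq
\Big(\frac{x_j}{x_i}\Big)^{\omega_i}
\Big(\frac{x'_j}{x'_i}\Big)^{1-\omega_i}
\exp\Big(-\frac{1}{2k^2}
\dist\Big(\frac{x_j}{x_i},\frac{x'_j}{x'_i}\Big)\Big).$$
\end{lm}
{\em Proof.} Let $\Delta_i:=\log(x_i/x'_i)$, let $\Lambda$ be the set
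of these numbers, and let $K:=|\Lambda|\leq k^2$. With
$\operatorname{sgn}0=0$, define
$$\log y_i:=\frac{\log x_i+\log x'_i}{2}
-\frac{1}{2K}\sum_{c\in\Lambda}|\Delta_i-c|,\qquad
\omega_i:=\frac12-\frac{1}{2K}\sum_{c\in\Lambda}
\operatorname{sgn}(\Delta_i-c).$$
The difference $|\Delta_j-c|-|\Delta_i-c|$ is at least
$\operatorname{sgn}(\Delta_i-c)(\Delta_j-\Delta_i)$ for
$c\neq\Delta_i$, and it equals $|\Delta_j-\Delta_i|$ for
$c=\Delta_i$. Summing over $c$, we obtain
$$\log\frac{y_j}{y_i}\leq\omega_i\log\frac{x_j}{x_i}
+(1-\omega_i)\log\frac{x'_j}{x'_i}-\frac{|\Delta_j-\Delta_i|}{2K}.$$
Since $|\Delta_j-\Delta_i|=\dist(x_j/x_i,x'_j/x'_i)$, the lemma
follows. $\Box$

\begin{theor} \label{upper}
For every fixed $k$ there is a polynomial-time algorithm which, given
a rational matrix $A$, either finds a scaling vector with at most
$k^2$ distinct components, or correctly reports that $\sigma(A)>k$.
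\end{theor}
{\em Proof.} We may assume that the diagonal entries are nonzero. Put
$b_{ij}:=|a_{ij}|/|a_{ii}|$ for $j\neq i$, and $b_{ii}:=0$. Call a
labelling $\ell$ of the indices {\em feasible} if there is a scaling
vector of the form $x_i=v_{\ell(i)}$. By homogeneity, this means that
the linear system
\begin{equation} \label{lp}
v_\alpha\geq 1\mbox{ for all labels }\alpha,\qquad
v_{\ell(i)}-\sum_j b_{ij}v_{\ell(j)}\geq 1\mbox{ for all }i\in N
\end{equation}
is solvable, which can be tested in polynomial time. If its solution
set is nonempty, it has a vertex. By Cramer's rule we can compute an
integer $L\geq 1$, polynomial in the input size, such that for all
labellings with $k$ labels the coordinates of all vertices are less
than $R:=2^L$. Put $\varepsilon:=1/R$. Thus, if $\sigma(A)\leq k$,
there are numbers $1\leq v_1^*\leq\cdots\leq v_k^*<R$ and a labelling
$\ell^*$ with
\begin{equation} \label{margin}
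\sum_j b_{ij}\,v^*_{\ell^*(j)}/v^*_{\ell^*(i)}\leq 1-\varepsilon
\quad\mbox{for all }i\in N.
\end{equation}

{\em Cells.} Let $\kappa:=1/(6k^2+6)$ and
$\rho_p:=1+\varepsilon(1+\kappa)^p$, where $p$ runs from $0$ to the
first index with $\rho_p\geq R^2$. There are $O(L)$ such indices.
Given a finite nonempty set $Z\subseteq[1/R,R]$, cut $[1/R,R]$ at all
points $z$, $z\rho_p$, $z/\rho_p$ $(z\in Z)$ that lie in it. We call
the resulting closed intervals {\em cells}, and write $|I|$ for the
distance, in the sense of $\dist$, between the endpoints of a cell
$I$. We have $\log\rho_0\leq\varepsilon$, and Bernoulli's inequality
gives $\log(\rho_{p+1}/\rho_p)\leq\kappa\log\rho_p$. Applying this to
the point of $Z$ nearest to $t$, we get
\begin{equation} \label{mesh}
|I|\leq\max\{\varepsilon,\ \kappa\dist(t,Z)\}
\quad\mbox{for every cell $I$ and every }t\in I.
\end{equation}

{\em Tables.} A {\em table} is a $k\times k$ array of cells
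$I_{\alpha\beta}$ whose left endpoints $g_{\alpha\beta}$ are
nondecreasing in $\beta$. It is {\em admissible} if there are a
positive vector $v\in\mathbb{R}^k$ and a labelling
$\ell:N\to\{1,\ldots,k\}$ such that
\begin{equation} \label{adm}
v_\beta/v_\alpha\in I_{\alpha\beta}\mbox{ for all }\alpha,\beta,
\qquad
\sum_j b_{ij}\,g_{\ell(i)\ell(j)}\leq 1-\varepsilon
\mbox{ for all }i\in N.
\end{equation}
The vector $v$ can be sought by linear programming. For $\ell$ we use
the usual raising procedure for constraints closed under minima (cf.
\cite{jea}). Start with $\ell\equiv 1$. While some row $i$ violates
(\ref{adm}), increase $\ell(i)$ by one, and give up if it exceeds
$k$. If $\tilde\ell$ is a solution, $\ell\leq\tilde\ell$ and
$\ell(i)=\tilde\ell(i)$, then row $i$ is not violated, by the
monotonicity of $g_{\alpha\beta}$. So $\ell$ stays below every
solution, and a solution is found within $nk$ steps if one exists.

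{\em The algorithm.} Start with $Z=\{1\}$ and repeat the following
round.
\begin{enumerate}
\item List all admissible tables, each with one pair $(v,\ell)$. If
there are none, report that $\sigma(A)>k$ and stop.
\item Fix one member $(I,v,\ell)$ of the list. For every member
$(I',v',\ell')$, test the labelling $i\mapsto(\ell(i),\ell'(i))$,
which has $k^2$ labels. If it is feasible, return a corresponding
scaling vector and stop.
\item Add to $Z$ the left endpoints of the cells of the fixed table.
\end{enumerate}
If $2Lk^2+1$ rounds are completed, report that $\sigma(A)>k$.

Each round adds at most $k^2$ points to $Z$. Each new point is
$R^{\pm 1}$ or an old point multiplied by some $\rho_p^{\pm1}$, so
all bit lengths stay polynomial. As $k$ is fixed, there are
polynomially many tables, and the running time is polynomial.

{\em Correctness.} Suppose that $\sigma(A)\leq k$. In any round,
choose for $I'_{\alpha\beta}$ the rightmost cell containing
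$v^*_\beta/v^*_\alpha$. By (\ref{margin}) this is an admissible
table, so it appears in the list with some pair $(v',\ell')$. Let
$(I,v,\ell)$ be the fixed member, and put
$$x_i:=v_{\ell(i)},\qquad x'_i:=v'_{\ell'(i)},\qquad
\mu_{ij}:=\max\{|I_{\ell(i)\ell(j)}|,\ |I'_{\ell'(i)\ell'(j)}|\}.$$
Assume first that for all $i,j$,
\begin{equation} \label{sep}
\mu_{ij}\leq\varepsilon+\frac{1}{2k^2}
\dist\Big(\frac{x_j}{x_i},\frac{x'_j}{x'_i}\Big).
\end{equation}
By the inequality between the weighted geometric and arithmetic
means, the vector $y$ of Lemma \ref{merge} then satisfies
$$\sum_j b_{ij}\frac{y_j}{y_i}\leq e^{\varepsilon}\sum_j b_{ij}
\big(\omega_i\,g_{\ell(i)\ell(j)}
+(1-\omega_i)\,g'_{\ell'(i)\ell'(j)}\big)
\leq e^{\varepsilon}(1-\varepsilon)<1.$$
So $(\ell,\ell')$ is feasible, and the algorithm returns a scaling
vector.

Consequently, if the round is completed, then (\ref{sep}) fails for
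some $i,j$. Put
$$\mu:=\mu_{ij},\qquad g:=g_{\ell(i)\ell(j)},\qquad
t^*:=v^*_{\ell'(j)}/v^*_{\ell'(i)},\qquad D:=\dist(t^*,Z).$$
The numbers $g$ and $x_j/x_i$ lie in $I_{\ell(i)\ell(j)}$, while
$t^*$ and $x'_j/x'_i$ lie in $I'_{\ell'(i)\ell'(j)}$. Hence
$$\dist(g,t^*)\leq M:=(2k^2+2)\mu=\frac{\mu}{3\kappa}.$$
Since $\mu>\varepsilon$, applying (\ref{mesh}) at $g$ and at $t^*$
gives $\mu\leq\kappa(D+M)$. Thus $3M\leq D+M$, so that $M\leq D/2$,
and also $D>\varepsilon$. The point $g$ is added to $Z$ in step 3.
Therefore every completed round at least halves one of the $k^2$
distances $\dist(v^*_\beta/v^*_\alpha,Z)$ that exceed $2^{-L}$. These
distances never increase and are initially less than $2^L$. So at
most $2Lk^2$ rounds are completed, and the algorithm returns a
scaling vector. $\Box$

\vspace{0.3cm}

It remains to show that a quadratic loss cannot be avoided. We shall
encode a truth assignment in the digits of one scaling factor, and
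let the rows of the matrix read those digits. A vector with extra
factors may encode several assignments at once. We keep them apart by
their residues modulo primes, as in the fingerprints of Karp and
Rabin (\cite{karp}). The use of hashing to protect a monotone circuit
against additional inputs follows an idea of Marx (\cite{marx}).

\begin{df}
A circuit is a sequence of gates, whose inputs are truth constants or
earlier gates, and the last of which is the output. A gate is an AND
or an OR of two inputs, or a query of type $(r,e)$, where $r\geq 1$
and $e\in\{0,1\}$. Such a query has inputs $U_{j,f}$, $1\leq j<r$,
$f\in\{0,1\}$. They spell the binary word $w=w_1\ldots w_{r-1}$ if
$U_{j,f}$ is true exactly when $w_j=f$.

For a set $X$ of nonempty binary words, an $X$-valuation assigns
truth values to the gates so that AND and OR gates are evaluated
correctly, and a query of type $(r,e)$ whose inputs spell $w$ is true
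if and only if the word $we$ belongs to $X$. A query whose inputs
spell no word is called free, and may have either value.
\end{df}

From now on, $\Phi$ is a 3-CNF formula of length $|\Phi|$, with $m$
variables and at least one clause, and $k\geq 3$. Assignments are
regarded as words of length $m$.

\begin{lm} \label{circuit}
In time polynomial in $|\Phi|$ and $k$, one can construct a circuit
with $(k^4\log k)\,|\Phi|^{O(1)}$ gates, all of whose queries have
$r\leq m$, with the following properties.
\begin{enumerate}
\item[(a)] If $w$ satisfies $\Phi$ and $X$ is the set of nonempty
prefixes of $w$, then the output is true in every $X$-valuation.
\item[(b)] If $\Phi$ is unsatisfiable and $X$ has at most $k$ words
of each length, then the output is false in every $X$-valuation.
\end{enumerate}
\end{lm}
{\em Proof.} Put $\nu(w):=\sum_j w_j2^{j-1}$. For each of the first
$m^2k^2$ primes $p$, we build signals $E(r,c)$ and $W_{j,f}(r,c)$,
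where $0\leq r\leq m$, $1\leq j\leq r$, $f\in\{0,1\}$, and $c$ is a
residue modulo $p$. Let $E(0,c)$ be true for $c=0$ and false
otherwise. For $r\geq 1$ and $e\in\{0,1\}$, put $c_e:=c-e2^{r-1}$.
Let $F_e$ be the AND of $E(r-1,c_e)$ and a query of type $(r,e)$ with
inputs $W_{j,f}(r-1,c_e)$. Define
$$E(r,c):=F_0\vee F_1,\qquad W_{r,e}(r,c):=F_e,$$
$$W_{j,f}(r,c):=\bigvee_{e\in\{0,1\}}
\big(F_e\wedge W_{j,f}(r-1,c_e)\big)\quad(j<r).$$
For each $c$, evaluate $\Phi$ with $W_{j,f}(m,c)$ in place of the
literal ``$w_j=f$'', and let $O_p$ be the OR of the results over all
$c$. The output is the AND of all $O_p$. The primes used are
$O(m^2k^2\log(mk))$, which gives the bound on the size.

Say that $p$ {\em separates} $X$ if different words of $X$ with the
same length $r\leq m$ have different values of $\nu$ modulo $p$. Call
a word {\em live} if all its nonempty prefixes are in $X$. Suppose
that $p$ separates $X$, and take any $X$-valuation. We claim that if
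there is a live word $w$ of length $r$ with $\nu(w)\equiv c$, then
$E(r,c)$ is true and the $W_{j,f}(r,c)$ spell $w$, and that otherwise
all these signals are false. This is clear for $r=0$. If it holds for
$r-1$, then $F_e$ is true exactly when there is a live word of length
$r$ with residue $c$ and last digit $e$. There is at most one live
word of length $r$ with residue $c$, so the defining formulas give
the claim for $r$. Hence $O_p$ is true if and only if some live word
of length $m$ satisfies $\Phi$.

In case (a), every prime separates $X$, so every $O_p$ is true. In
case (b), there are fewer than $mk^2$ pairs of words to separate. For
each pair, the difference of the values of $\nu$ is nonzero and less
than $2^m$ in modulus, so it has fewer than $m$ prime divisors. Thus
one of our primes separates $X$, and its $O_p$ is false. $\Box$

\vspace{0.3cm}

Next we translate this circuit into strict linear inequalities.
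Numbers near $0$ stand for true, and numbers at least $1$ stand for
false. Fix parameters
$$0<\lambda\leq 4^{-m-2}/k,\qquad 0<\theta\leq\lambda^3,$$
and an integer $h$ with $1\leq h\leq k-2$. The system $\Sigma(h)$ has
unknowns $q_0,\ldots,q_h$ for each gate, and one more unknown $y$ for
each query. The {\em value} of a gate is its $q_h$. The constants
true and false have values $0$ and $1$. An AND gate and an OR gate
whose inputs have values $U,V$ give, respectively,
\begin{equation} \label{andor}
q_0>\lambda\big(U+V-\tfrac12\big),\qquad
q_0>\lambda\big(U+V-\tfrac32\big).
\end{equation}
A query of type $(r,e)$ whose inputs have values $U_{j,f}$ gives
\begin{equation} \label{qa}
y>\lambda\Big(1+\sum_{j<r}4^{-j}U_{j,0}
+\big(e-\tfrac18\big)4^{-r}\Big),
\end{equation}
\begin{equation} \label{qb}
q_0>\frac{y}{2}-\frac{\lambda}{2}\Big(1+\sum_{j<r}4^{-j}(1-U_{j,1})
+\big(e+\tfrac12\big)4^{-r}\Big).
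\end{equation}
Finally, every gate gives the chain
\begin{equation} \label{chain}
q_l>(1-\theta)q_{l-1}+\theta\qquad(l=1,\ldots,h).
\end{equation}
As in Theorem \ref{dd}, a chain forces distinct values. Indeed,
$q_{l-1}<1$ implies $q_l>q_{l-1}$, and $q_{l-1}\geq 1$ implies
$q_l>1$. Therefore
\begin{equation} \label{climb}
q_h<1\quad\mbox{implies}\quad q_0<q_1<\cdots<q_h<1.
\end{equation}
We write $o$ for the value of the output gate, and
$\pi(w):=\sum_j w_j4^{-j}$ for a word $w$. Note that
$0\leq\pi(w)<1/3$.

\begin{lm} \label{system}
The system $\Sigma(h)$ has the following properties.
\begin{enumerate}
\item[(i)] Each unknown $\zeta$ has exactly one inequality
$\zeta>\gamma+\sum_j\gamma_j\zeta_j$, in which the $\zeta_j$ are
earlier unknowns, $\gamma_j\geq 0$, and
$\sum_j\gamma_j<1+\min\{\gamma,0\}$. All inequalities hold when all
unknowns equal $1+\lambda$.
\item[(ii)] In every solution, all unknowns exceed $-2\lambda$.
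\item[(iii)] There is a solution with $o\leq 3\lambda$.
\item[(iv)] Let $w$ satisfy $\Phi$, and let
$0=\beta_0<\cdots<\beta_h=\lambda(1+\pi(w))$, with
$\beta_l-\beta_{l-1}>\theta$ for all $l$. Then there is a solution
with $o=\beta_h$ and all unknowns in
$\{\beta_0,\ldots,\beta_h,1+\lambda\}$.
\item[(v)] If $\Phi$ is unsatisfiable, then every solution with $o<1$
takes at least $h+1$ distinct values in the interval $(\lambda^2,1)$.
\end{enumerate}
\end{lm}
{\em Proof.} We use $\sum_{j\geq1}4^{-j}=1/3$ and
$16\lambda\leq 4^{-r}$ throughout.

(i) For (\ref{chain}) this is immediate. In
(\ref{andor})--(\ref{qb}) we have $\gamma\geq-2\lambda$ and
$\sum_j\gamma_j\leq 2/3$, and the right side is less than $1$ when
all unknowns equal $1+\lambda$.

(ii) We use induction over the gates. If the inputs exceed
$-2\lambda$, then (\ref{andor}) gives
$q_0>-\lambda(4\lambda+3/2)>-2\lambda$, while (\ref{qa}) gives $y>0$
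and then (\ref{qb}) gives $q_0>-\lambda$. Also
$q_l>\min\{q_{l-1},1\}$.

(iii) Let each unknown in turn exceed its right side by $\theta$. If
the inputs of a gate are at most $1$, then $q_0\leq 2\lambda$; for a
query this follows from $y\leq 4\lambda/3+\theta$. By (ii),
$q_l\leq q_{l-1}+3\theta$. Hence
$q_h\leq 2\lambda+3k\theta\leq 3\lambda$, and induction applies.

(iv) Let $X$ be the set of nonempty prefixes of $w$, and take the
$X$-valuation in which all free queries are false. Give all unknowns
of a false gate the value $1+\lambda$. For a true gate put
$q_l:=\beta_l$, and $y:=\beta_h$ if it is a query. The inequalities
of false gates hold by (i), since no unknown exceeds $1+\lambda$.

True inputs now lie in $[0,2\lambda]$, and false ones in
$[1,1+\lambda]$. For a true gate, (\ref{chain}) holds because
$\beta_l>\beta_{l-1}+\theta$. For a true AND or OR gate, the right
side of (\ref{andor}) is negative. For a true query, let $u$ be the
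prefix of $w$ of length $r$. Then $e=w_r$, and
$$U_{j,0}\leq w_j+2\lambda,\qquad U_{j,1}\leq 1-w_j+2\lambda,\qquad
0\leq\pi(w)-\pi(u)<4^{-r}/3.$$
So the right sides of (\ref{qa}) and (\ref{qb}) are at most
$$\lambda\Big(1+\pi(u)+\frac{2\lambda}{3}-\frac{4^{-r}}{8}\Big)
<\beta_h\qquad\mbox{and}\qquad
\frac{\lambda}{2}\Big(\frac{2\lambda}{3}-\frac{4^{-r}}{6}\Big)<0,$$
respectively. We have a solution, and $o=\beta_h$ by Lemma
\ref{circuit}(a).

(v) Consider a solution with at most $h$ distinct values in
$(\lambda^2,1)$. To a word $u$ of length $r$, $1\leq r\leq m$, assign
the open interval
$$J(u):=\Big(\lambda\big(1+\pi(u)-\tfrac14\,4^{-r}\big),\
\lambda\big(1+\pi(u)+\tfrac34\,4^{-r}\big)\Big)
\subseteq(\lambda^2,1).$$
For fixed $r$, the numbers $\pi(u)$ are distinct multiples of
$4^{-r}$, so these intervals are disjoint. Let $X$ be the set of
words $u$ for which $J(u)$ contains the value of some unknown. It has
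at most $h$ words of each length. Take the $X$-valuation in which all
free queries are true.

We show by induction that every false gate has value at least $1$. By
(\ref{climb}), it is enough to show that its $q_0$ exceeds
$\lambda^2$. For a false AND gate, the induction hypothesis and (ii)
give $q_0>\lambda(1/2-2\lambda)>\lambda^2$. For a false OR gate,
$q_0>\lambda/2>\lambda^2$. The inputs of a false query spell a word
$w$ with $u:=we\notin X$, and
$$U_{j,0}\geq w_j-2\lambda,\qquad U_{j,1}\geq 1-w_j-2\lambda.$$
By (\ref{qa}), $y>\lambda(1+\pi(u)-2\lambda/3-4^{-r}/8)$, which
exceeds the left endpoint of $J(u)$. Since $u\notin X$, the number
$y$ is at least the right endpoint of $J(u)$. Now (\ref{qb}) gives
$$q_0>\frac{\lambda}{2}\Big(\frac{4^{-r}}{4}-\frac{2\lambda}{3}\Big)
>\lambda^2.$$
This completes the induction. The output is false by Lemma
\ref{circuit}(b), so $o\geq 1$. $\Box$

\vspace{0.3cm}

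We now use about $k/2$ copies of this system, on different scales. If
$\Phi$ is satisfiable, each copy reuses the factors of the smaller
copies. If it is not, each copy needs factors of its own.

\begin{theor} \label{lower}
Fix a rational $\delta\in(0,1]$. Given $\Phi$ and $k\geq 3$, one can
construct, in time polynomial in $|\Phi|$ and $k$, a rational
H-matrix $A$ of order at most $(k^6\log k)\,|\Phi|^{O(1)}$ such that:
\begin{enumerate}
\item all rows of $A$ but one are SDD, and the remaining row $i$
satisfies $r_i(A)<(1+\delta)|a_{ii}|$;
\item if $\Phi$ is satisfiable, then $\sigma(A)\leq k$;
\item if $\Phi$ is unsatisfiable, then
$\sigma(A)>\lceil k^2/4\rceil$.
\end{enumerate}
\end{theor}
{\em Proof.} Put $s:=\lfloor(k-1)/2\rfloor$,
$\lambda:=\delta\,4^{-m-2}/k$, and
$$g_t:=\lambda^{2(s-t)+1}\quad(0\leq t\leq s),\qquad\theta:=g_0,
\qquad H:=1+g_s(1+\lambda).$$
For $t=1,\ldots,s$, take a separate copy of $\Sigma(h_t)$, where
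$h_t:=k-2-2(s-t)$, and denote its output value by $o_t$. Replace each
unknown $\zeta$ of copy $t$ by the unknown $x=1+g_t\zeta$. Add an
unknown $x_0$ and the inequalities
\begin{equation} \label{collect}
1+4g_0\big(o_1+\cdots+o_s-\tfrac12\big)<x_0<1+g_0.
\end{equation}

Except for the upper bound in (\ref{collect}), each inequality now
has the form
\begin{equation} \label{affine}
x_i>c_i+\sum_{j\neq i}b_{ij}x_j,\qquad\mbox{with }\
b_{ij}\geq 0,\quad c_i\geq 0,\quad c_i+H\sum_{j\neq i}b_{ij}<H.
\end{equation}
To see this for copy $t$, apply Lemma \ref{system}(i). It gives
$c_i=1+g_t\gamma-\sum_j\gamma_j>0$, and shows that the inequality
holds when all unknowns equal $1+g_t(1+\lambda)\leq H$. Since
$\sum_j b_{ij}<1$, it also holds when they all equal $H$. For $x_0$,
the coefficients have sum $B=4g_0\sum_{t=1}^s 1/g_t\leq
4s\lambda^2<1/2$, and $c_0=1-2g_0-B>0$. This inequality holds when
all unknowns equal $1$, and hence when they all equal $H$.

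Introduce a last unknown $x_*$ and make the system homogeneous:
$$x_i>\frac{c_i}{H}\,x_*+\sum_{j\neq i}b_{ij}x_j,\qquad
x_*>\frac{H}{1+g_0}\,x_0.$$
Write it as $Ax>0$, where $A$ has unit diagonal and nonpositive
off-diagonal entries. The scaling vectors for $A$ with $x_*=H$ are
exactly the positive solutions of the previous system. By
(\ref{affine}), every row except that of $x_*$ is SDD, and
$H/(1+g_0)<1+2\lambda<1+\delta$. The solutions from Lemma
\ref{system}(iii), together with $x_0=1$, satisfy (\ref{collect}),
because $3\lambda s<1/2$. They give a positive vector $x$ by Lemma
\ref{system}(ii). So $A$ is an H-matrix, and the first assertion is
proved.

Suppose that $w$ satisfies $\Phi$. Form the list consisting of $0$,
then $g_0$ if $k$ is even, and then the pairs
$$g_t\lambda(1+\pi(w)),\quad g_t(1+\lambda)\qquad(t=1,\ldots,s).$$
It has $k$ terms. Since $g_{t-1}=\lambda^2g_t$, it is increasing,
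with gaps at least $g_0$. The term $g_t\lambda(1+\pi(w))$ is in
position $h_t+1$. Therefore the first $h_t+1$ terms, divided by
$g_t$, can serve as $\beta_0,\ldots,\beta_{h_t}$ in Lemma
\ref{system}(iv) for copy $t$. The resulting solutions have
$o_t\leq 2\lambda$, so (\ref{collect}) holds with $x_0=1$. With
$x_*=H$ we obtain a scaling vector for which every $x_i-1$ is in the
list. Hence $\sigma(A)\leq k$.

Suppose now that $\Phi$ is unsatisfiable, and let $x$ be any scaling
vector, normalized so that $x_*=H$. By (\ref{collect}),
$o_1+\cdots+o_s<3/4$. Lemma \ref{system}(ii) then gives
$o_t<3/4+2\lambda s<1$ for every $t$. By Lemma \ref{system}(v), $x$
has at least $h_t+1$ distinct components in $(1+g_{t-1},1+g_t)$.
These $s$ intervals are disjoint, $x_0$ lies below all of them, and
$x_*$ lies above all of them. Therefore
$$\sigma(A)\geq 2+\sum_{t=1}^s(h_t+1)=2+s(k-s)
=\lceil k^2/4\rceil+1.\quad\Box$$

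\begin{cor} \label{npc}
For rational matrices written in binary, the following hold.
\begin{enumerate}
\item For every fixed $k\geq 3$, deciding whether $\sigma(A)\leq k$
is NP-complete, even for H-matrices with $|T(A)|\leq 1$.
\item Unless P $=$ NP, there is no $k\geq 3$ for which $k^2$ can be
replaced by $\lceil k^2/4\rceil$ in Theorem \ref{upper}.
\item Unless P $=$ NP, no polynomial-time algorithm approximates
$\sigma(A)$ within a factor $n^{1/7}$ for all H-matrices of order
$n$.
\end{enumerate}
\end{cor}
{\em Proof.} A labelling for which (\ref{lp}) is solvable certifies
that $\sigma(A)\leq k$, so the problem is in NP. Since
$\lceil k^2/4\rceil\geq k$ for $k\geq 3$, the first two assertions
follow from Theorem \ref{lower}. For the third, let $k$ be a
sufficiently high fixed power of $|\Phi|+1$, so that the order of $A$
satisfies $n^{1/7}<k/4$. A number between $\sigma(A)$ and
$n^{1/7}\sigma(A)$ is then less than $k^2/4$ if and only if $\Phi$ is
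satisfiable. $\Box$

\vspace{0.3cm}

For fixed $k$, the binary encoding is essential to the hardness. If
the entries are integers of modulus at most $U$ and
$\sigma(A)\leq k$, Cramer's rule provides integer factors not
exceeding $k!\,(nU)^k$. All choices of such factors can be tested by
the raising procedure in time polynomial in $n$ and $U$. We leave
open the exact threshold between Theorems \ref{upper} and
\ref{lower}. For $k=3$, assuming P $\neq$ NP, the least number of
factors that a polynomial algorithm can guarantee is between $4$ and
$9$.

\end{document}
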